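# A Short Non-Asymptotic Analysis of Polyak-Ruppert Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider averaged stochastic gradient descent on a Hilbert space, with learning rates $Cn^{-\alpha}$ for any $C>0$ and $\alpha\in(0,1)$. The objective is strongly convex, the observed functions are convex with Lipschitz-continuous gradients and Hessians, and their gradients at the optimum have bounded conditional fourth moments. In this setting, Bach and Moulines bounded the root mean square error by the Cramér-Rao term plus five remainder terms. We give a short, self-contained proof of their bound. It rests on a single one-step inequality and needs no recursion for the fourth moments of the iterates. The published display omits two scaling factors, and we show by examples that neither can be dropped. With these factors restored, we obtain the theorem under its original assumptions, with all its rates and with the same or smaller numerical coefficients.

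## 1 Introduction

Averaging the iterates of stochastic gradient descent yields an asymptotically efficient estimator [2, 3]. The main result of Bach and Moulines [1, Theorem 3] is a finite-sample version of this fact for smooth, strongly convex problems.

The argument linearizes the gradient at the optimum $\theta^*$, and its costly part is the Taylor remainder. This requires a bound in quadratic mean on
$$S_n=\sum_{k=0}^{n-1}\|\theta_k-\theta^*\|^2 .$$
In [1], and in the later analyses [4, 5], the remainder is controlled through a convergence rate for each $\mathbb E\|\theta_k-\theta^*\|^4$. The algorithm is thus analyzed at order two and again at order four.

We bound the sum directly. Since each observed function is convex, $S_n$ is dominated, up to a constant, by the compensator of a sum of *nonnegative* terms, and that sum is bounded by telescoping. Our contributions are the following:

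- We derive two estimates from one inequality for $\|\theta_k-\theta^*\|^2$: a bound on its mean, by a one-line induction (Section 3.1), and a bound on $S_n$ in quadratic mean (Section 3.2).
- We deduce the averaging theorem of [1] under the assumptions made there, recalled in Section 2 (Section 3.3). The probabilistic tools are conditioning, orthogonality of martingale increments, and the Cauchy-Schwarz and triangle inequalities.
- We correct the statement. As printed, Eq. (9) of [1] is false in general. All its remainder terms lack a factor $\mu^{-1/2}$, where $\mu$ is the strong convexity constant, and one also lacks the noise level $\sigma$. We prove the inequality with these factors, which is the printed one when $\mu=\sigma=1$. Section 4, which is not needed for the proof, shows that neither correction suffices alone.

**Notation.** The scalar product and norm of the Hilbert space $\mathcal H$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. For a random vector or scalar $X$, we write $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$. For $\beta>0$, we let $\varphi_\beta(t)=(t^\beta-1)/\beta$.

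## 2 Problem set-up

Given random functions $f_n:\mathcal H\to\mathbb R$, a constant $C>0$ and an exponent $\alpha\in(0,1)$, let
$$\theta_n=\theta_{n-1}-\gamma_nf_n'(\theta_{n-1}),\qquad \gamma_n=Cn^{-\alpha},\qquad \bar\theta_n=\frac1n\sum_{k=0}^{n-1}\theta_k. \tag{1}$$
We make the assumptions of [1, Theorem 3] throughout, and keep their labels. They hold almost surely, for every $n\geqslant1$.

**(H1)** For a filtration $(\mathcal F_n)$, $\theta_0$ is $\mathcal F_0$-measurable. For every $\theta$, $f_n'(\theta)$ is $\mathcal F_n$-measurable and square-integrable, with $\mathbb E(f_n'(\theta)|\mathcal F_{n-1})=f'(\theta)$.

**(H2')** $f_n$ is convex and differentiable, and $f_n'$ is $L$-Lipschitz.

**(H3)** $f$ is $\mu$-strongly convex, with $\mu>0$. Its minimizer is denoted by $\theta^*$.

**(H4)** $\mathbb E(\|f_n'(\theta^*)\|^2|\mathcal F_{n-1})\leqslant\sigma^2$.

**(H6)** $f_n$ is twice differentiable, and $f_n''$ is $M$-Lipschitz in operator norm.

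**(H7)** $\mathbb E(\|f_n'(\theta^*)\|^4|\mathcal F_{n-1})\leqslant\tau^4$ and $\mathbb E(f_n'(\theta^*)\otimes f_n'(\theta^*)|\mathcal F_{n-1})\preccurlyeq\Sigma$, for a nonnegative self-adjoint operator $\Sigma$.

We write
$$e_k=\theta_k-\theta^*,\qquad \xi_k=f_k'(\theta^*),\qquad d_k=f_k'(\theta_{k-1})-\xi_k,\qquad a_k=\langle d_k,e_{k-1}\rangle,$$
$$\delta_k=\mathbb E\|e_k\|^2,\qquad \Gamma_n=\sum_{k=1}^n\gamma_k,\qquad D_2=\|e_0\|_2+\frac\sigma L,\qquad D_4=\|e_0\|_4+\frac\tau L .$$
We assume that $D_2<\infty$, and that $D_4<\infty$ if $M>0$, as the main bound is otherwise vacuous. When $M=0$, terms with a factor $M$ are read as zero.

**Consequences of the assumptions.** By (H2') and approximation with simple random variables, (H1) also applies at the random point $\theta_{k-1}$. Hence
$$\mathbb E(\xi_k|\mathcal F_{k-1})=0,\qquad \mathbb E(d_k|\mathcal F_{k-1})=f'(\theta_{k-1}),\qquad \|d_k\|\leqslant L\|e_{k-1}\|.$$
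Convexity of $f_k$ and strong convexity of $f$ give, respectively,
$$a_k\geqslant0,\qquad \mathbb E(a_k|\mathcal F_{k-1})\geqslant\mu\|e_{k-1}\|^2. \tag{2}$$
Define $Hv=\mathbb E[f_1''(\theta^*)v]$. The expectation of Taylor's formula for $f_1'$ gives
$$\|f'(\theta)-H(\theta-\theta^*)\|\leqslant\tfrac M2\|\theta-\theta^*\|^2. \tag{3}$$
Thus $H=f''(\theta^*)$, and $\mu I\preccurlyeq H\preccurlyeq LI$.

**Summation by parts.** Let $\Delta_k=(k^\alpha-(k-1)^\alpha)/C$. Since $(1-1/k)^\alpha\geqslant1-1/k$, we have $0\leqslant\Delta_k\leqslant1/(k\gamma_k)$. Every sequence $(x_k)$ of scalars or vectors satisfies
$$\sum_{k=1}^n\frac{x_{k-1}-x_k}{\gamma_k}=\sum_{k=1}^n\Delta_kx_{k-1}-\frac{x_n}{\gamma_n}. \tag{4}$$

## 3 Strongly convex objectives

Fix $\eta\in(0,1/2)$ and let $\kappa=1+1/\eta$. We take squared norms in $e_k=e_{k-1}-\gamma_k(\xi_k+d_k)$ and use $\|\xi_k+d_k\|^2\leqslant(1+\eta)\|\xi_k\|^2+\kappa\|d_k\|^2$. This gives the one-step inequality
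$$\|e_k\|^2\leqslant(1+\kappa L^2\gamma_k^2)\|e_{k-1}\|^2-2\gamma_ka_k-2\gamma_k\langle\xi_k,e_{k-1}\rangle+(1+\eta)\gamma_k^2\|\xi_k\|^2. \tag{5}$$

The sequence
$$\rho_k=\frac2{k\gamma_k}+\kappa L^2\gamma_k$$
decreases to zero. Let $m$ be the first index with $\rho_m\leqslant\eta\mu$, and let $P=\exp(L\Gamma_m)$. Both depend only on $\mu,C,L,\alpha,\eta$.

For the first $m$ iterates, the triangle inequality is enough. It gives $\|e_k\|_2+\sigma/L\leqslant(1+L\gamma_k)(\|e_{k-1}\|_2+\sigma/L)$, and the same inequality with $\|\cdot\|_4$ and $\tau$. Hence $\|e_k\|_p$ is finite for all $k$ when $D_p$ is, and
$$\|e_k\|_p\leqslant PD_p\qquad\text{for }k\leqslant m,\ p\in\{2,4\}. \tag{6}$$

### 3.1 Stochastic gradient descent

We first take expectations in Eq. (5).

**Lemma 1 (Mean square error)** *Under (H1, H2', H3, H4), for all $k\geqslant1$,*
$$\delta_{k-1}\leqslant b_k:=\frac{2\sigma^2\gamma_k}\mu+\Big(\frac{mPD_2}k\Big)^2.$$

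**Proof.** For $k\leqslant m$, this follows from Eq. (6). Suppose that it holds for some $k\geqslant m$. By Eqs. (2) and (5),
$$\delta_k\leqslant(1-2\mu\gamma_k+\kappa L^2\gamma_k^2)\delta_{k-1}+2\sigma^2\gamma_k^2,$$
and the coefficient of $\delta_{k-1}$ is at least $(1-\mu\gamma_k)^2\geqslant0$. We use in turn $2\sigma^2\gamma_k^2\leqslant\mu\gamma_kb_k$, then $\rho_k\leqslant\mu$, and finally the fact that $k^2b_k$ is nondecreasing:
$$\delta_k\leqslant(1-\mu\gamma_k+\kappa L^2\gamma_k^2)b_k\leqslant\Big(1-\frac2k\Big)b_k\leqslant\frac{k^2}{(k+1)^2}b_k\leqslant b_{k+1}.\qquad\square$$

**Related work.** The recursion for $\delta_k$ is, up to a constant, Eq. (6) of [1], and comparing such recursions with powers of $k$ goes back to Chung [8]. Theorem 1 of [1] solves the recursion more precisely and finds a sub-exponential transient. Averaging does not benefit from that precision, so we do not unroll the recursion.

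### 3.2 Cumulative squared error

We now sum Eq. (5) along each trajectory. This step replaces the fourth-order analysis.

**Lemma 2 (Cumulative squared error)** *Under (H1, H2', H3, H7), if $D_4<\infty$, then $S_n=\sum_{k=1}^n\|e_{k-1}\|^2$ satisfies, for all $n\geqslant1$,*
$$(1-2\eta)\,\mu\,\|S_n\|_2\leqslant(1+\eta)\tau^2\Gamma_n+\Big(m\rho_1P^2+\frac{L^2}{\eta\mu}\Big)D_4^2 .$$

**Proof.** Let $U_n=2\sum_{k=1}^na_k$. Both $S_n$ and $U_n$ are square-integrable. We have $S_n^2\leqslant2\sum_{k=1}^nS_k\|e_{k-1}\|^2$, and $S_k$ is $\mathcal F_{k-1}$-measurable. The two inequalities in Eq. (2) therefore give
$$\mu\,\mathbb ES_n^2\leqslant2\sum_{k=1}^n\mathbb E[S_ka_k]\leqslant\mathbb E[S_nU_n]\leqslant\|S_n\|_2\|U_n\|_2. \tag{7}$$
Thus $\mu\|S_n\|_2\leqslant\|U_n\|_2$.

To bound $U_n$, divide Eq. (5) by $\gamma_k$, sum over $k$, and apply Eq. (4) to $x_k=\|e_k\|^2$. The coefficient of $\|e_{k-1}\|^2$ becomes $\Delta_k+\kappa L^2\gamma_k\leqslant\rho_k$. This is at most $\rho_1$ for all $k$, and at most $\eta\mu$ for $k\geqslant m$. With $N_n=\sum_{k=1}^n\langle\xi_k,e_{k-1}\rangle$, we get
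$$0\leqslant U_n\leqslant\eta\mu S_n+\rho_1S_m-2N_n+(1+\eta)\sum_{k=1}^n\gamma_k\|\xi_k\|^2. \tag{8}$$
By Eq. (6), $\|S_m\|_2\leqslant mP^2D_4^2$. The increments of $N_n$ are orthogonal, so $\mathbb EN_n^2\leqslant\tau^2\,\mathbb ES_n\leqslant\tau^2\|S_n\|_2$, and hence
$$2\|N_n\|_2\leqslant\eta\mu\|S_n\|_2+\frac{\tau^2}{\eta\mu}.$$
Taking norms in Eq. (8) now yields
$$\mu\|S_n\|_2\leqslant2\eta\mu\|S_n\|_2+m\rho_1P^2D_4^2+\frac{\tau^2}{\eta\mu}+(1+\eta)\tau^2\Gamma_n .$$
The lemma follows, since $\tau\leqslant LD_4$. $\square$

**Why no fourth-order recursion is needed.** One would usually replace $a_k$ by its conditional mean plus a martingale increment. The variance of that increment involves $\|e_{k-1}\|^4$. Eq. (7) uses the sign of $a_k$ instead. The only martingale left is $N_n$, whose variance is controlled by $S_n$ itself.

**Related work.** Eq. (7) is the classical proof of the quadratic case of the dual Doob inequality [10, 11]. Eq. (8) is the regret computation for online gradient descent [9]. The closest use of such ideas that we know of is by Bach [6], who bounds moments of a summed one-step inequality and feeds them into the argument of [2]. That work assumes uniformly bounded gradients and a constant learning rate, and uses martingale moment inequalities.

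### 3.3 Polyak-Ruppert averaging

The five remainder terms of [1, Eq. (9)] are
$$T_1=\frac{6\sigma}{\mu C^{1/2}}\frac1{n^{1-\alpha/2}},\qquad T_2=\frac{MC\tau^2}{2\mu^{3/2}}\big(1+(\mu C)^{1/2}\big)\frac{\varphi_{1-\alpha}(n)}n,$$
$$T_3=\frac{4LC^{1/2}}\mu\frac{\varphi_{1-\alpha}(n)^{1/2}}n,\qquad T_4=\frac{8A}{n\mu^{1/2}}\Big(\frac1C+L\Big)\Big(\delta_0+\frac{\sigma^2}{L^2}\Big)^{1/2},$$
$$T_5=\frac{5MC^{1/2}}{2n\mu}A\exp(24L^4C^4)\Big(\tau^2\delta_0+\frac{\mu\,\mathbb E\|e_0\|^4}{20C}+2\tau^4C^3\mu+8\tau^4C^2\Big)^{1/2}.$$
In $T_5$ we have moved $\tau$ under the square root, so that $\tau=0$ is allowed.

**Theorem 3 (Averaging; [1, Theorem 3] with its scaling restored)** *Assume (H1, H2', H3, H4, H6, H7), and let $\gamma_n=Cn^{-\alpha}$ with $C>0$ and $\alpha\in(0,1)$. There is a constant $A$, depending only on $\mu,C,L,\alpha$, such that for all $n\geqslant1$,*
$$\big(\mathbb E\|\bar\theta_n-\theta^*\|^2\big)^{1/2}\leqslant\frac{[\operatorname{tr}H^{-1}\Sigma H^{-1}]^{1/2}}{\sqrt n}+\frac{T_1+T_2+\sigma T_3+T_4+T_5}{\sqrt\mu}. \tag{9}$$

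**Proof.** Take $\eta=\sqrt{\mu C}/(3+2\sqrt{\mu C})$, so that $(1+\eta)/(1-2\eta)=1+\sqrt{\mu C}$. As in [2, 1], we write
$$nH(\bar\theta_n-\theta^*)=-\sum_{k=1}^n\xi_k+G_n-V_n-W_n, \tag{10}$$
where
$$G_n=\sum_{k=1}^nf_k'(\theta_{k-1}),\qquad V_n=\sum_{k=1}^n\big[d_k-f'(\theta_{k-1})\big],\qquad W_n=\sum_{k=1}^n\big[f'(\theta_{k-1})-He_{k-1}\big].$$
By orthogonality and (H7), $\mathbb E\|H^{-1}\sum_{k=1}^n\xi_k\|^2\leqslant n\operatorname{tr}H^{-1}\Sigma H^{-1}$. This gives the first term of Eq. (9). Since $\|H^{-1}\|\leqslant1/\mu$, it remains to bound
$$r_n=\frac{\|G_n\|_2+\|V_n\|_2+\|W_n\|_2}{\mu n}.$$

*Sum of gradients.* We have $G_n=\sum_{k=1}^n(e_{k-1}-e_k)/\gamma_k$. Eq. (4) and Lemma 1, with $b_{n+1}\leqslant b_n$, give $\|G_n\|_2\leqslant\sum_{k=1}^n\Delta_kb_k^{1/2}+b_n^{1/2}/\gamma_n$. Moreover,
$$\sum_{k=1}^n\Delta_k\gamma_k^{1/2}\leqslant\int_0^{1/\gamma_n}\frac{dt}{\sqrt t}=\frac2{\sqrt{\gamma_n}},\qquad \sum_{k=1}^n\frac{\Delta_k}k+\frac1{n\gamma_n}\leqslant\frac1C\Big(\sum_{k\geqslant1}k^{\alpha-2}+1\Big)\leqslant\frac3{(1-\alpha)C}.$$
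Since $b_k^{1/2}\leqslant\sigma(2\gamma_k/\mu)^{1/2}+mPD_2/k$, we obtain
$$\|G_n\|_2\leqslant3\sigma\Big(\frac2{\mu\gamma_n}\Big)^{1/2}+\frac{3mP}{(1-\alpha)C}D_2. \tag{11}$$

*Martingale term.* The increments of $V_n$ are the conditionally centered $d_k$. By orthogonality and Lemma 1,
$$\|V_n\|_2\leqslant L\Big(\sum_{k=1}^nb_k\Big)^{1/2}\leqslant L\sigma\Big(\frac{2\Gamma_n}\mu\Big)^{1/2}+2LmPD_2. \tag{12}$$

*Taylor remainder.* By Eq. (3), $\|W_n\|\leqslant MS_n/2$. Thus $W_n=0$ if $M=0$, and otherwise Lemma 2 gives
$$\|W_n\|_2\leqslant\big(1+\sqrt{\mu C}\big)\frac{M\tau^2\Gamma_n}{2\mu}+\frac{m\rho_1P^2+L^2/(\eta\mu)}{2(1-2\eta)\mu}MD_4^2. \tag{13}$$

We add Eqs. (11)–(13) and use $\Gamma_n\leqslant C\varphi_{1-\alpha}(n)+C$, $\sigma\leqslant LD_2$ and $\tau\leqslant LD_4$. This yields
$$r_n\leqslant\frac1{\sqrt\mu}\Big(\frac{T_1}{\sqrt2}+T_2+\frac{\sigma T_3}{2\sqrt2}\Big)+\frac{K\,(D_2+MD_4^2)}n, \tag{14}$$
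where $K$ depends only on $\mu,C,L,\alpha$.

Finally, $D_2^2\leqslant2(\delta_0+\sigma^2/L^2)$ and $D_4^4\leqslant8(\mathbb E\|e_0\|^4+\tau^4/L^4)$. Hence $T_4+T_5\geqslant cA(D_2+MD_4^2)/n$ for some $c>0$ depending only on $\mu,C,L$. The choice $A=K\sqrt\mu/c$ gives Eq. (9). $\square$

**Rates and initial conditions.** The first term of Eq. (9) does not involve the learning rate. The others are $o(n^{-1/2})$ when $\alpha>1/2$, and for every $\alpha\in(0,1)$ when $M=0$. The initial condition enters the bound on the root mean square error only at order $1/n$, as in [1].

**Constants.** Eq. (14) lowers the coefficients $6$ and $4$ of $T_1$ and $T_3$ to $3\sqrt2$ and $\sqrt2$. The statement in [1] specifies only which parameters $A$ depends on. Our value can be read from Eqs. (11)–(13); it can be very large, and we have not tried to optimize it.

**Related work.** Godichon-Baggioni, Werge and Wintenberger [4] extend the method of [1] to mini-batches. Their bound for $\alpha\in(1/2,1)$ already has the powers of $\mu$ and $\sigma$ found in the first three remainder terms of Eq. (9). Gadat and Panloup [5] use a spectral argument to obtain a better second-order term, in finite dimension, for $\alpha\in(1/2,1)$ and a Lipschitz-continuous noise covariance. We do not recover that refinement. Both works use fourth-moment rates for the iterates, and neither needs each $f_n$ to be convex.

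Higher moments can also be reached through a recursion on squared $L^p$ norms; see [7, Proposition 1] for constant learning rates. That route still needs a recursion at order four, and it multiplies the noise term by a numerical factor too large to give $T_2$ when $\mu C$ is small.

## 4 Examples

The inequality printed in [1] is Eq. (9) with remainder $T_1+T_2+T_3+T_4+T_5$. We now justify the two changes made to it.

**Proposition 4 (Both factors are needed)** *Theorem 3 becomes false if the denominator $\sqrt\mu$ is removed from Eq. (9), or if $\sigma T_3$ is replaced by $T_3$, or if both changes are made.*

**Proof.** Take $\mathcal H=\mathbb R$, $\theta_0=\theta^*=0$ and $\alpha=1/4$. Let $(\varepsilon_k)$ be independent uniform signs, with their natural filtration. Whatever the value of $A$, we have
$$T_1+T_4+T_5=O(n^{-7/8}),\qquad T_2=O(n^{-1/4}),\qquad T_3=O(n^{-5/8}).$$
By Eq. (11), $\|G_n\|_2=O(n^{1/8})$. We also use the following implication, which is immediate by induction since $\gamma_k$ decreases from $\gamma_1=C$:
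$$v_k\geqslant(1-\gamma_k/C)v_{k-1}+\gamma_k^2\ \text{ for all }k\geqslant1\quad\Longrightarrow\quad v_k\geqslant C\gamma_k\ \text{ for all }k\geqslant1. \tag{15}$$

*The factor $\mu^{-1/2}$.* Let $f'(\theta)=\theta+\sin^2(\theta/2)$, $f_k(\theta)=f(\theta)+\varepsilon_k\theta$ and $C=1/3$. The assumptions hold with $\mu=M=1/2$, $L=3/2$ and $\sigma=\tau=\Sigma=1$.

We have $\theta_k=(1-\gamma_kh_k)\theta_{k-1}-\gamma_k\varepsilon_k$ for some $\mathcal F_{k-1}$-measurable $h_k\in[1/2,3/2]$. Hence $|\theta_k|\leqslant2$ by induction, and $\delta_k\geqslant\gamma_k/3$ by Eq. (15). Since $\sin^2(\theta/2)\geqslant\theta^2/\pi^2$ on $[-2,2]$,
$$-n\,\mathbb E\bar\theta_n=\sum_{k=0}^{n-1}\mathbb E\sin^2(\theta_k/2)-\mathbb EG_n\geqslant\frac{\Gamma_{n-1}}{3\pi^2}-O(n^{1/8}).$$
Therefore $\liminf_n n^{1/4}\|\bar\theta_n\|_2>0$.

Now replace $(f_k,C)$ by $(\lambda f_k,C/\lambda)$. The iterates do not change, $T_2$ is multiplied by $\sqrt\lambda$, and all other terms of the bound remain $o(n^{-1/4})$. Without the denominator $\sqrt\mu$, the bound therefore fails for small $\lambda$ and large $n$, whether or not $T_3$ carries the factor $\sigma$.

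*The factor $\sigma$.* Let $f_k(\theta)=\frac12(1+\varepsilon_k\operatorname{sign}\theta_{k-1})\theta^2+\sigma\varepsilon_k\theta$ and $C=1/2$. The assumptions hold with $f(\theta)=\theta^2/2$, $\mu=1$, $L=2$, $M=0$, $\tau=\sigma$ and $\Sigma=\sigma^2$. The iterates are proportional to $\sigma$. For $\sigma=1$,
$$\theta_k=-\sum_{j=1}^kw_{jk}\,\varepsilon_j(1+|\theta_{j-1}|),\qquad w_{jk}=\gamma_j\prod_{i=j+1}^k(1-\gamma_i),$$
and $\sum_jw_{jk}^2\geqslant\gamma_k/2$ by Eq. (15).

Burkholder's weak-type inequality [12, Theorem 3.1] states that real martingale differences $y_1,\dots,y_k$ satisfy $t\,\mathbb P\big((\sum_jy_j^2)^{1/2}>t\big)\leqslant3\,\mathbb E|\sum_jy_j|$ for all $t>0$. Here it gives $\mathbb E|\theta_k|\geqslant\frac13(\gamma_k/2)^{1/2}$. Since $n\bar\theta_n=G_n-\sum_{k=1}^n\varepsilon_k(1+|\theta_{k-1}|)$, orthogonality and the Cauchy-Schwarz inequality yield
$$n\|\bar\theta_n\|_2\geqslant\frac1{\sqrt n}\sum_{k=1}^n\big(1+\mathbb E|\theta_{k-1}|\big)-O(n^{1/8})\geqslant\sqrt n+c_1n^{3/8}$$
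for large $n$, with a numerical constant $c_1>0$.

For general $\sigma$, the error is thus at least $\sigma n^{-1/2}+c_1\sigma n^{-5/8}$ for large $n$. With $T_3$ in place of $\sigma T_3$, the bound equals $\sigma n^{-1/2}+(c_2+o(1))n^{-5/8}$, where $c_2$ does not depend on $\sigma$. It fails for $\sigma>c_2/c_1$ and large $n$. $\square$

## 5 Conclusion

The averaging theorem of [1], with its scaling corrected, follows from the classical decomposition (10) and two uses of the one-step inequality (5). Taking its expectation controls the linear terms. Summing it along trajectories controls the Taylor remainder. Table 1 compares this with the earlier route.

Convexity of the individual functions $f_n$ is used only through $a_k\geqslant0$ in Lemma 2. It would be interesting to find an equally short argument without it, or one that reaches the second-order term of [5].

| Step | Route of [1, 4] | This paper |
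|---|---|---|
| Second moments | recursion unrolled and estimated | one induction (Lemma 1) |
| Fourth moments | second recursion, derived and solved | triangle inequality for the first $m$ iterates |
| Taylor remainder | bounded term by term | bounded as a whole (Lemma 2) |
| Transient terms | sums of sub-exponential sequences | $\sum k^{-2}$ and $\sum k^{\alpha-2}$ |

Table 1: Ingredients of the two proofs.
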